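\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Expl}{\mathrm{Expl}}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Last-iterate Convergence beyond the Bandit Barrier\\ in Monotone Graphon Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

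\begin{document}
\maketitle

\begin{abstract}
An agent in a graphon mean field game (GMFG) observes her own noisy costs and the aggregate state of her neighbors. From the costs alone, she cannot guarantee exploitability below $t^{-1/2}$ after $t$ rounds, or KL divergence to the regularized equilibrium below $t^{-1}$. We show that observing the aggregate squares both rates. We consider tabular monotone GMFGs with Lipschitz costs in which degrees are bounded below and actions affect states. Decentralized agents with bandit feedback reach exploitability $t^{-1+o(1)}$ in every round $t$ of the unregularized game, and KL divergence $O(t^{-2}\log t)$ in the regularized game. The graphon, costs and transitions are unknown, and the graphon is only assumed to be measurable. The bounds tolerate inverse polynomial errors in the aggregates, and at that precision both exponents are optimal. The proof rests on a rigidity property: monotonicity forces the graphon to be positive semidefinite on the agents whose costs are not affine. Without monotonicity, the speed-up is impossible in general.
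\end{abstract}

\section{Introduction}

Commuters, traders and users of a shared network learn from their own experience, and they also watch the people around them. Mean field games (MFG) model such populations when all agents are alike \citep{huang,lasry}. Graphon mean field games (GMFG) give each agent her own neighborhood, whose behavior she perceives through a weighted aggregate \citep{parise,cui}.

For regularized monotone GMFGs, \citet{zhang} proved that the averaged iterate of mirror descent converges. \citet{dong} then asked for the best possible rate of the last iterate under bandit feedback. They report a rate of $t^{-1/4}$ in KL divergence, against $t^{-1}$ with full information. It is natural to expect the answer to be the rate of a single learner. After $t$ episodes an agent knows her costs to accuracy $t^{-1/2}$, which suggests a barrier of $t^{-1/2}$ in exploitability and $t^{-1}$ in KL divergence.

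The model of \citet{dong} has one more feature: each agent has access to her aggregate. This is an average over a continuum of independent learners, so their sampling noise is absent from it. It is not clear that an agent can profit from this. Her neighbors face other aggregates and hence other costs, she cannot tell them apart, and none of them need resemble her. We therefore ask:
\begin{center}
\textit{Is a population of heterogeneous bandit learners bound by the statistical limit of a single learner?}
\end{center}

We show that in monotone games it is not, and we determine the correct exponents (Table~\ref{tab}). With bandit feedback and no regularization, the policies played in round $t$ have exploitability $t^{-1+o(1)}$. This is the exponent that accelerated gradient dynamics attain with exact gradients \citep{cai}. Our algorithm has no coordinator and no communication channel besides the game. The agents follow a common protocol, and they pass on information by perturbing their play with vanishing probability.

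\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & Regularized (KL) & Unregularized (exploitability)\\
\midrule
\citet{dong} & $\tilde O(t^{-1/4})$ & --\\
Lower bound if aggregates are ignored & $\Omega(t^{-1})$ & $\Omega(t^{-1/2})$\\
Theorems \ref{thm:reg} and \ref{thm:unreg} & $O(t^{-2}\log t)$ & $t^{-1+o(1)}$\\
Lower bound at polynomial precision & $\Omega((t\log t)^{-2})$ & $\Omega((t\log t)^{-1})$\\
\bottomrule
\end{tabular}
\caption{Last-iterate rates under bandit feedback. The lower bounds are from Theorem~\ref{thm:lower}. Remark~\ref{rem:model} compares the assumptions.}\label{tab}
\end{table}

The rates do not depend on any smoothness or dimension of the graphon. The reason is that monotonicity has a statistical consequence. An agent either has an affine cost, which is determined by a few numbers, or belongs to a part of the population on which the graphon is positive semidefinite. On that part, monotonicity makes changes in cost so smooth across agents that $n$ rounds of neighborhood averaging recover them to relative accuracy about $1/n$.

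\section{Related Works}

\paragraph{Mean Field Game (MFG)}
Continuous-time fictitious play and mirror descent for monotone MFGs were analyzed by \citet{perrin} and \citet{perolat}. With a known model, \citet{isobe} prove geometric convergence of regularized mirror descent. \citet{aydin} obtain last-iterate exploitability $O(t^{-1/2})$, and \citet{guillou} obtain $O(t^{-1})$ under strong monotonicity. With $N$ players and an unknown model, \citet{hu} bound the average Nash gap by $\tilde O(t^{-1/12}+N^{-1/6})$. For independent bandit learners in static games, \citet{yardim} obtain $\tilde O(N^{3/4}t^{-1/2}+N^{-1/4})$.

\paragraph{Graphon Mean Field Game (GMFG)}
\citet{cui} learn equilibria under a contraction condition. The works closest to ours are \citet{zhang}, from which we take the monotonicity condition and the KL metric, and \citet{dong}, from which we take the question and the information structure.

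\paragraph{Learning from Other Players}
Last-iterate convergence with bandit feedback in matrix games is studied by \citet{fiegel}, and with observed opponent actions by \citet{hait}. A fixed number of players remains subject to the $t^{-1/2}$ sampling limit. That a large population can average out payoff noise is familiar from the study of imitation \citep{schlag}. Signaling through actions is used in multi-player bandits \citep{boursier}, and Chebyshev-accelerated gossip in cooperative bandits \citep{martinez}. In those works the agents estimate the same payoffs. Here each agent needs her own.

\paragraph{Techniques}
Our filter is a semi-iterative method from the theory of inverse problems \citep{hanke}, where the required smoothness is assumed. We derive it from monotonicity, using the argument of \citet{minty} and the integral formula for Lyapunov equations, in the spirit of the inertia theorem \citep{ostrowski}. Our outer loop nests the proximal point method \citep{rockafellar}, as in recursive regularization \citep{allenzhu,chen}. It estimates differences of gradients, as in variance reduction \citep{nguyen}.

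\section{Preliminary}

The agents form a probability space $(\I,\nu)$. They share a state space $\mathcal S$ of size $S$, an action space $\mathcal A$ of size $A$, a horizon $H$, an initial distribution $\mu_1$ and transitions $P_h(\cdot\mid s,a)$. The graphon at step $h$ is a symmetric measurable function $W_h:\I^2\to[0,1]$. We use the same symbol for its integral operator, which has norm at most one on $L^2(\nu)$. If agent $\beta$ has state distribution $\mu_h^\beta$, the aggregate and the degree of agent $\alpha$ are
\[
z_h^\alpha=\int W_h(\alpha,\beta)\mu_h^\beta\,d\nu(\beta),\qquad d_h(\alpha)=\int W_h(\alpha,\beta)\,d\nu(\beta)=\|z_h^\alpha\|_1 .
\]
Her mean cost is $c_h(s,a,z_h^\alpha)\in[0,1]$.

The \emph{flow} of a Markov policy is its sequence of state-action distributions. Let $X$ be the convex set of measurable assignments $x=(x^\alpha_h)$ of flows to agents. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\ip\cdot\cdot$ for the norm and inner product of $L^2(\nu)$. The diameter of $X$ is at most $R=\sqrt{2H}$.

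\begin{defn}[Nash equilibrium]
For $\lambda\ge0$, a profile $\pi^*$ is an equilibrium of the $\lambda$-regularized game if, for almost every $\alpha$, the policy $\pi^{*,\alpha}$ minimizes $\EE_\pi\sum_h[c_h(s_h,a_h,z_h^\alpha)+\lambda\log\pi_h(a_h\mid s_h)]$, where the aggregates are those induced by $\pi^*$.
\end{defn}

\begin{asmp}[Lipschitz costs]\label{a:lip}
$|c_h(s,a,z)-c_h(s,a,z')|\le L\|z-z'\|_1$ for some $L\ge1$.
\end{asmp}

\begin{asmp}[Weakly monotone condition]\label{a:mono}
For every $h$ and all measurable $\rho,\bar\rho:\I\to\Delta(\mathcal S\times\mathcal A)$, with aggregates $z$ and $\bar z$,
\[
\int\sum_{s,a}\big(\rho^\alpha(s,a)-\bar\rho^\alpha(s,a)\big)\big(c_h(s,a,z^\alpha)-c_h(s,a,\bar z^\alpha)\big)\,d\nu(\alpha)\ge0 .
\]
\end{asmp}

Call step $h$ \emph{controllable} if two policies induce different state distributions at that step. An isolated agent learns nothing from her aggregate, and nobody does if no step is controllable. The next assumption excludes these cases.

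\begin{asmp}[Visibility]\label{a:vis}
$d_h(\alpha)\ge d_0>0$ for all $h,\alpha$, and some step is controllable.
\end{asmp}

At each step we discard the states that no policy reaches. Let $F_h(\rho)(\alpha)$ be the vector $c_h(\cdot,\cdot,z_h^\alpha)$ minus the mean of its entries, and put $F(x)=(F_h(x_h))_h$. Centering does not change best responses. Each $F_h$ is monotone, and with $\Lambda=LSA$,
\begin{equation}\label{eq:lip}
|F_h(\rho)(\alpha)-F_h(\bar\rho)(\alpha)|\le\Lambda\,|W_h(\rho-\bar\rho)(\alpha)| .
\end{equation}
For $\lambda>0$ the regularizer is strongly convex in the flow (see (\ref{eq:gap})), so the equilibrium exists and is unique by the standard theory of monotone variational inequalities.

\paragraph{Feedback}
In round $t$, agent $\alpha$ draws a Markov policy $\pi_t^\alpha$ using her history and private randomness, and plays one episode. She observes her states and actions, and costs in $[0,1]$ with conditional means $c_h(s_h,a_h,z^\alpha_{t,h})$. She also observes each $z_{t,h}^\alpha$ with $\ell_1$ error at most $\zeta\ge0$. The errors are an arbitrary measurable function of $(\alpha,t,h)$, and $\zeta=0$ is exact access. In the aggregate, $\mu_{t,h}^\beta$ is the law of the state of $\beta$ over all her private randomness. This is the usual mean field convention \citep{sun}, and it makes the aggregates deterministic.

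\paragraph{Constants}
Let $\pi^0$ be the uniform policy. For each triple $(h,s,a)$, modify $\pi^0$ at $(h,s)$ by averaging it with the point mass at $a$. Call the resulting policies $\pi^1,\dots,\pi^m$, where $m=HSA$. We call $\pi^0,\dots,\pi^m$ the \emph{probes}, and write $x^i$ and $\mu^i$ for their flows and state distributions. Let $U_h$ be the matrix with columns $\mu^i_h-\mu^0_h$.

The performance difference identity \citep{kakade} gives, for every policy $\pi$,
\[
x^\pi-x^0=\sum_{i=(h,s,a)}\frac{2x_h^\pi(s,a)}{\mu_h^0(s)}\,(x^i-x^0),
\]
where the sum is over reachable states. So every difference of attainable state distributions lies in the range of $U_h$, and $h$ is controllable exactly when $U_h\ne0$. Let $p>0$ be a lower bound on the positive entries of all $\mu_h^0$ and the nonzero singular values of all $U_h$. Such a number exists in every game. The agents know $S,A,H,L,d_0,p$ and $\lambda$. Constants $C$ and $O(\cdot)$ depend only on these parameters.

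\begin{rem}\label{rem:model}
Compared with \citet{dong}, we allow noisy costs and discontinuous graphons, and we add Assumptions \ref{a:lip} and \ref{a:vis}. Their notation lets the transitions depend on the aggregate. We take the transitions to be independent of it, as in the result of \citet[Proposition 5.3]{zhang} on which their analysis relies.
\end{rem}

\begin{rem}
Monotonicity allows nonlinear costs on graphons of infinite rank. An example is $W(\alpha,\beta)=e^{-|\alpha-\beta|}$ on $[0,1]$ with $c(s,a,z)=z(s)^2$. For a fixed state put $y=z-\bar z$ and $w=z+\bar z$. Then $2(\mu-\bar\mu)=y-y''$, $y'(0)=y(0)$, $y'(1)=-y(1)$ and $|w'|\le w$. Integration by parts gives $\int wy(y-y'')\ge\int[w(y^2+y'^2)+w'yy']\ge0$.
\end{rem}

\section{Algorithm}\label{sec:alg}

Each agent keeps a \emph{base policy}. It is computed from her observed aggregates only, so it is a deterministic function of $\alpha$. At accuracy level $\varepsilon$, where $1/\varepsilon$ is an integer, she plays it with probability $1-\gamma$, where $\gamma=\varepsilon^3$. Otherwise she plays a probe. Her own cost samples affect only which probe she plays. We first build the gradient estimator and then give the two outer loops.

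\paragraph{Averaging through the aggregate}
Suppose that each agent holds a random number $Y$ with $|Y|\le M$. The routine \textsc{Average}$(Y)$ spends two rounds on each $i\in[m]$. In the first, an agent plays $\pi^i$ with probability $\frac\gamma2(1+Y/M)$ and $\pi^0$ with probability $\frac\gamma2(1-Y/M)$. In the second she does the same with $-Y$. The two aggregates of agent $\alpha$ differ by
\[
\frac\gamma M\,(W_h\EE Y)(\alpha)\,(\mu^i_h-\mu^0_h).
\]
At a controllable step she decodes this using the entry of largest magnitude in her estimate of $U_h$. She obtains $(W_h\EE Y)(\alpha)$ with error $O(\zeta M/\gamma)$, and this output contains no sampling noise. Vectors are sent coordinate by coordinate. After calibration we take $M=C\varepsilon^{-6}$ for a large enough $C$.

\paragraph{Calibration}
At the start, everyone plays each probe twice. The normalized aggregates $z/\|z\|_1$ reveal all $\mu_h^i$, and hence an estimate $\hat U_h$, with error $O(\zeta)$. For small $\zeta$, each agent therefore knows the reachable states and the controllable steps. Importance weighting of her own costs gives her two bounded samples $Y_i,Y_i'$ of $F(x^i)(\alpha)$, with bias $O(\zeta)$.

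Next, the agents apply \textsc{Average}, with $\gamma=M=1$, to the indicator of each transition $(h,s,a,s')$ in the first round of $\pi^0$. Its mean is the same for all agents. Dividing the output by her degree, each agent obtains a transition model $\hat P^\alpha$ with error $O(\zeta)$. Calibration takes $O(1)$ rounds.

\paragraph{Sampling}
Let $x$ be the flow of the base policies. The routine \textsc{Sample} uses two rounds, in each of which an agent plays $\pi^0$ with probability $\gamma$. If she does, she divides her observed cost at step $h$ by $\gamma$ times her estimate of $x^0_h(s_h,a_h)$, places the result in coordinate $(s_h,a_h)$, and centers the vector. Otherwise she records zero. This gives two samples $Y,Y'$ of $F((1-\gamma)x+\gamma x^0)(\alpha)$, of size $O(1/\gamma)$ and bias $O(\zeta)$. For $x=x^0$ we always reuse the calibration rounds.

\paragraph{Learning the costs of the probes}
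The routine \textsc{Prepare}$(\varepsilon)$ uses the fact that $F_h(x_h^i)(\alpha)$ is a Lipschitz function of $d_h(\alpha)$. For each $h$, the agents sort themselves into $1/\varepsilon$ bins of width $\varepsilon$ by their observed degrees, clipped to $[0,1]$. For every bin $E$, they apply \textsc{Average} twice in succession to $\one_E$, and likewise to each $\one_EY_{i,h}$. All outputs are read at the first controllable step. An agent in $E$ divides the output for $\one_EY_{i,h}$ by the output for $\one_E$ if the latter is at least $\varepsilon^7$, and uses zero otherwise. The resulting estimate of $F(x^i)$ is $\hat F_i$. This takes $O(1/\varepsilon)$ rounds.

\paragraph{Estimating a change in cost}
Let $x,\bar x$ be flows with samples $Y,Y'$ and $\bar Y,\bar Y'$. The routine $\Diff_n(x,\bar x)$ estimates $F(x)-F(\bar x)$ in $O(n)$ rounds. It returns zero at steps that are not controllable. At each other step, whose index we omit, it proceeds as follows.
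\begin{enumerate}
\item Let $\widehat{\Delta q}$ be the difference of the agent's normalized aggregates when $x$ and $\bar x$ were sampled. She finds the shortest $\kappa\in\mathbb R^m$ with $|\hat U\kappa-\widehat{\Delta q}|\le\varepsilon^8$.
\item She forms $Z=Y-\bar Y-\sum_i\kappa_i(Y_i-Y_0)$, and $Z'$ in the same way from the second samples. The agents run \textsc{Average}$(Z\cdot Z')$. Let $B$ be the set of agents whose output exceeds $\varepsilon^6$. An agent outside $B$ returns the affine prediction $\sum_i\kappa_i(\hat F_i-\hat F_0)$.
\item Let $\mathcal G=\frac12\one_B(W+W^2)\one_B$, which is applied by two calls of \textsc{Average}. Starting from $v_0=v_1=0$, the agents compute
\begin{equation}\label{eq:filter}
v_{k+1}=2v_k-v_{k-1}+4\,\mathcal G\,\EE\big[k^2(Y-\bar Y)-v_k\big].
\end{equation}
An agent in $B$ returns $v_n/n^2$.
\end{enumerate}

\paragraph{Regularized GMFG}
Algorithm~\ref{alg:reg} is entropic mirror descent, written in terms of accumulated costs. Here and below, $C_1$ is a sufficiently large constant.

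\begin{algorithm}[h]
Calibrate, and set $y_0=0$, $\varkappa=\lambda/H$, $\eta=\varkappa^2/(\varkappa^2+2\Lambda^2)$\;
\For{$k=0,1,\dots$}{
Set $n_k=\lceil C_1(1+\eta/4)^k\rceil$ and $\varepsilon=1/n_k$\;
Take as base policy the $\lambda$-regularized best response to the costs $y_k^\alpha$ under $\hat P^\alpha$\;
Run \textsc{Prepare}$(\varepsilon)$ and \textsc{Sample} the base flow $x$\;
Set $u_k=\hat F_0+\Diff_{n_k}(x,x^0)$, with entries clipped to $[-1,1]$\;
Set $y_{k+1}=(1-\eta)y_k+\eta u_k$\;
}
\caption{Mirror descent for the $\lambda$-regularized GMFG}\label{alg:reg}
\end{algorithm}

\paragraph{Unregularized GMFG}
Without regularization, accuracy $r$ calls for about $1/r$ gradient steps. Spending $1/r$ rounds on each would lose the gain. However, the error of $\Diff_n$ is proportional to $\|x-\bar x\|$, so short moves need few rounds. Algorithm~\ref{alg:unreg} arranges that long moves are rare.

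Let $\hat X$ be defined like $X$, with each agent using her estimated model. Projection onto $\hat X$ is done by each agent separately. To \emph{play} $x\in\hat X$ is to take the base policy $\pi_h^\alpha(a\mid s)\propto x_h^\alpha(s,a)$, uniform where the state has no mass. Its true flow is within $O(\zeta)$ of $x$. In the epoch with parameter $r$, set
\[
\ell=\log(e^2+1/r),\quad b=\big\lceil e^{\sqrt{\ell\log\ell}}\big\rceil,\quad\theta=\frac1{8b},\quad\tau_j=\frac{b^jr}{8R},\quad n_j=\Big\lceil\frac{C_1b^2\ell}{\tau_j}\Big\rceil,\quad\varepsilon=\frac1{n_0},
\]
and let $J\ge0$ be the least index with $\tau_J\ge\Lambda/\theta$.

\begin{algorithm}[h]
\SetKwProg{Fn}{Procedure}{}{end}
Calibrate, and let $a\in\hat X$ be the flow of $\pi^0$\;
\For{$r=\sqrt{HSA}\cdot2^{-i}$, $i=0,1,\dots$}{
Play $a$, and run \textsc{Prepare}$(\varepsilon)$ and \textsc{Sample}\;
$a\leftarrow\mathrm{Solve}_0\big(a,\ \hat F_0+\Diff_{n_0}(a,x^0),\ 2r\big)$\;
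}
\Fn{$\mathrm{Solve}_j(a,u,\sigma)$}{
\lIf{$j=J$}{\Return the projection of $a-u/\tau_J$ onto $\hat X$}
Set $x_0=a$, $u_0=u$, $\sigma_k=(1-\frac1{2b})^k\sigma$, $K=\min\{k:\sigma_k\le\theta\sigma\}$\;
\For{$k=0,\dots,K-1$}{
$x_{k+1}=\mathrm{Solve}_{j+1}(x_k,u_k,\sigma_k)$\;
Play $x_{k+1}$ and \textsc{Sample}\;
$u_{k+1}=u+\Diff_{n_j}(x_{k+1},a)+\tau_j(x_{k+1}-a)$\;
}
\Return $x_K$\;
}
\caption{Nested proximal method for the unregularized GMFG}\label{alg:unreg}
\end{algorithm}

\section{Convergence analysis}

\paragraph{Convergence metric}
We measure the policies actually played in round $t$, including all exploration and signaling. Let $\bar x_t$ be the population flow in that round, and let $\mu^*$ be the equilibrium state distribution. Define
\[
D(\pi_t)=\int\EE\sum_h\EE_{s\sim\mu_h^{*,\alpha}}\KL\big(\pi_h^{*,\alpha}(\cdot\mid s),\pi_{t,h}^\alpha(\cdot\mid s)\big)\,d\nu(\alpha),\qquad
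\Expl(\pi_t)=\max_{x\in X}\ip{F(\bar x_t)}{\bar x_t-x}.
\]
The second quantity is the average amount that an agent would save by a best response in round $t$. Assumptions \ref{a:lip}--\ref{a:vis} are in force unless we say otherwise.

\paragraph{Gradient estimation}
Both upper bounds follow from one estimate. In $n$ rounds, an agent's own samples would give an absolute error of order $n^{-1/2}$. The population obtains a relative error of order nearly $1/n$.

\begin{prop}\label{prop:diff}
There is a constant $C$ such that, if $\varepsilon\le1/C$ and $\zeta\le\varepsilon^{17}$, then $\|\hat F_0-F(x^0)\|\le C\varepsilon$. Moreover, for all sampled flows $x,\bar x$ and $1\le n\le1/\varepsilon$,
\[
\big\|\Diff_n(x,\bar x)-(F(x)-F(\bar x))\big\|\le C\,\frac{\sqrt{\log 2n}}n\,\|x-\bar x\|+C\varepsilon^3 .
\]
\end{prop}

The proof is in Appendix~\ref{app:aux}. Call an agent \emph{affine} at step $h$ if her centered cost is an affine function of her normalized aggregate. Lemma~\ref{lem:rigid} produces a set $\I_+$ on which $W_h$ is positive semidefinite, and which contains the non-affine agents and their neighbors. An agent in $B$ has a non-affine neighbor, so $B\subseteq\I_+$, and the spectrum of $\mathcal G$ lies in $[0,1]$.

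Positivity is what yields the rate. A bounded polynomial of degree $n$ separates eigenvalues from zero at scale $n^{-2}$ on $[0,1]$, but only at scale $n^{-1}$ on $[-1,1]$. By Lemma~\ref{lem:smooth}, the part of a cost change below eigenvalue $\tau$ has relative size about $\sqrt\tau$. At $\tau=n^{-2}$ this is $1/n$.

\paragraph{Regularized GMFG with bandit feedback}

\begin{thm}\label{thm:reg}
Let $\lambda>0$. There is a constant $C$ such that Algorithm~\ref{alg:reg} satisfies
\[
D(\pi_t)\le\frac{C\log t}{t^2}
\]
in every round $t\ge2$ with $\zeta\le t^{-17}/C$. With exact aggregates, this is every round $t\ge2$.
\end{thm}

Each step contracts $D$ by the factor $1-\eta$ and adds a multiple of the squared gradient error. Since $n_k$ grows geometrically, the elapsed time is proportional to $n_k$.

\paragraph{Unregularized GMFG with bandit feedback}
The following is our main result.

\begin{thm}\label{thm:unreg}
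Let $\lambda=0$. There is a constant $C$ such that Algorithm~\ref{alg:unreg} satisfies
\[
\Expl(\pi_t)\le\frac{\exp\big(C\sqrt{\log t\,\log\log t}\big)}t
\]
in every round $t\ge3$ with $\zeta\le t^{-17}/C$. With exact aggregates, this is every round $t\ge3$.
\end{thm}

A call at depth $j$ solves a $\tau_j$-strongly monotone problem. There are about $b^j$ such calls, and each spends about $1/\tau_j$ rounds on its own estimates, so every depth costs about $1/r$ rounds. Every call starts from a nearly stationary point and only reduces its residual. This is why the guarantee holds in each round.

\paragraph{Lower bounds}
The next theorem holds even if the agents know their labels, the graphon and the transitions. It uses Bernoulli costs, and games in which $S,A,H,L,1/d_0,1/p$ are bounded by absolute constants.

\begin{thm}\label{thm:lower}
There is an absolute constant $C$ with the following property. Fix any algorithm, $T\ge1$ and $\zeta\in(0,1/2]$, and measure $D$ with any $\lambda\in(0,1]$. Each bound below holds for some game and some observation errors of size at most $\zeta$.
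\begin{enumerate}
\item[(a)] $\Expl(\pi_T)\ge(CT\log(1/\zeta))^{-1}$, and $D(\pi_T)\ge(CT\log(1/\zeta))^{-2}$.
\item[(b)] If the algorithm ignores the aggregates, then $\Expl(\pi_T)\ge1/(C\sqrt T)$, and $D(\pi_T)\ge1/(CT)$.
\item[(c)] If Assumption~\ref{a:mono} is dropped, $\lambda=1$ and $\log(1/\zeta)\le\sqrt T$, then $D(\pi_T)\ge1/(CT)$ in a game with a unique equilibrium.
\end{enumerate}
\end{thm}

By (a), the exponents in Theorems \ref{thm:reg} and \ref{thm:unreg} are optimal when $\zeta=T^{-q}$, for any fixed $q>17$. The reason is that a graphon of rank one carries $O(T\log T)$ bits in $T$ rounds, while describing a Lipschitz function of the degree to accuracy $\Delta$ takes order $1/\Delta$ bits. In (c), the agents need an arbitrary Lipschitz function of three variables, and the aggregate carries too few bits to help.

\section{Conclusion}

In monotone GMFGs, agents who observe their aggregates can learn quadratically faster than a single bandit learner. The last-iterate exponents at polynomial precision are $1$ for exploitability and $2$ for the regularized KL divergence.

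The results concern a continuum of agents who follow a common protocol, and we do not prove a finite-population version. The precision exponent $17$ is not optimized, and the constants depend on $1/p$, which can be exponential in $H$. We claim no lower bound for exact aggregates or noiseless costs. It remains open how the rate degrades at coarse precision, and whether the factor $t^{o(1)}$ can be made polylogarithmic.

\appendix

\section{Proof of Theorem \ref{thm:reg}}

\begin{proof}
For a flow $x$ with policies $\pi$, let $\Psi(x)=\lambda\int\sum_{h,s,a}x_h^\alpha(s,a)\log\pi_h^\alpha(a\mid s)\,d\nu$. For a cost field $y$, let $\pi^y$ and $x(y)$ be the regularized best response under the true transitions and its flow. Let $\Gamma(y,x)$ be the excess of $\ip yx+\Psi(x)$ over its minimum on $X$. Telescoping the soft Bellman equation gives
\begin{equation}\label{eq:gap}
\Gamma(y,x)=\lambda\int\sum_h\EE_{s\sim\mu^\alpha_h}\KL\big(\pi_h^\alpha(\cdot\mid s),\pi_h^{y,\alpha}(\cdot\mid s)\big)\,d\nu\ \ge\ \frac\varkappa2\|x-x(y)\|^2 .
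\end{equation}
The inequality is Pinsker's, because the sum over $h$ is the divergence between the laws of the trajectories. In particular $\lambda D(\pi^y)=\Gamma(y,x^*)$, where $x^*=x(F(x^*))$ is the equilibrium flow.

Write $x_k=x(y_k)$, $\Gamma_k=\Gamma(y_k,x^*)$ and $e_k=\|u_k-F(x_k)\|$. Since $y_{k+1}=(1-\eta)y_k+\eta u_k$,
\[
\Gamma_{k+1}=(1-\eta)\big[\Gamma_k-\Gamma(y_k,x_{k+1})\big]+\eta\big[\ip{u_k-F(x^*)}{x^*-x_{k+1}}-\Gamma(F(x^*),x_{k+1})\big].
\]
By monotonicity, replacing $F(x^*)$ by $F(x_{k+1})$ in the inner product can only increase it. With $\Delta=\|x_{k+1}-x_k\|$, the second bracket is thus at most
\[
(e_k+\Lambda\Delta)\|x^*-x_{k+1}\|-\frac\varkappa2\|x^*-x_{k+1}\|^2\le\frac{e_k^2+\Lambda^2\Delta^2}\varkappa .
\]
Also $\Gamma(y_k,x_{k+1})\ge\varkappa\Delta^2/2$ and $(1-\eta)\varkappa/2=\eta\Lambda^2/\varkappa$. Hence
\[
\Gamma_{k+1}\le(1-\eta)\Gamma_k+\eta e_k^2/\varkappa .
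\]

A round $t$ in iteration $k$ satisfies $n_k/C\le t\le Cn_k$. So the hypothesis on $\zeta$ makes Proposition~\ref{prop:diff} applicable up to that iteration. The entries of $y_k$ lie in $[-1,1]$, so the log-probabilities of the base policies differ from those of $\pi^{y_k}$ by $O(\zeta)$. It follows that $e_k^2=O(n_k^{-2}\log n_k)$. As $(1-\eta)(1+\eta/4)^2\le1-\eta/4$, the recursion gives $\Gamma_k=O(n_k^{-2}\log n_k)$.

A probe gives every action probability at least $1/(2A)$. Therefore
\[
D(\pi_t)\le\Gamma_k/\lambda+O(\zeta)+\gamma H\log(2A)=O(t^{-2}\log t).
\]
The calibration rounds are covered by the constant.
\end{proof}

\section{Proof of Theorem \ref{thm:unreg}}

\begin{proof}
Consider an epoch in which $\zeta\le\varepsilon^{17}$. Proposition~\ref{prop:diff} applies to points of $\hat X$, since their true flows differ from them by $O(\zeta)$. Let $N(x)$ be the normal cone of $\hat X$ at $x$. For a set-valued map $\mathcal T$ write $\res_{\mathcal T}(x)=\dist(0,\mathcal T(x))$, and write $\res$ for $\res_{F+N}$. If $\mathcal T$ is $\tau$-strongly monotone, then
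\begin{equation}\label{eq:sm}
\tau\|x-x'\|\le\res_{\mathcal T}(x)+\res_{\mathcal T}(x').
\end{equation}

\paragraph{Accuracy of the estimates}
The definition of $J$ gives $b^J=O(b^2/r)$. So $J\le\sqrt{\ell/\log\ell}+O(1)$ and $8^J=O(b^2)$. Consequently $\theta^{J+2}r\ge r^2/(Cb^6)$, while $\varepsilon^3\le Cr^3/(C_1^3b^6)$ and $r=O(1)$. For large $C_1$, Proposition~\ref{prop:diff} therefore implies the following for all $\sigma\ge\theta^Jr$:
\begin{equation}\label{eq:acc}
\|x-a\|\le2\sigma/\tau_j\quad\Longrightarrow\quad\|\Diff_{n_j}(x,a)-(F(x)-F(a))\|\le\theta^2\sigma .
\end{equation}
It also implies that the vector $u$ passed to $\mathrm{Solve}_0$ satisfies $\|u-F(a)\|\le r/8$.

\paragraph{One call}
Say that a call $\mathrm{Solve}_j(a,u,\sigma)$ is \emph{valid} if $\dist(0,u+N(a))\le\sigma$ and $\theta^jr\le\sigma\le2r$. Associate with it the $\tau_j$-strongly monotone map
\[
\mathcal T(x)=F(x)-F(a)+u+\tau_j(x-a)+N(x).
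\]
We prove by downward induction on $j$ that a valid call makes only valid calls and returns a point $x$ with $\res_{\mathcal T}(x)\le\theta\sigma$.

If $j=J$, the output satisfies $0\in u+\tau_J(x-a)+N(x)$. Then $\|x-a\|\le\sigma/\tau_J$ by (\ref{eq:sm}), and $\res_{\mathcal T}(x)\le\Lambda\sigma/\tau_J\le\theta\sigma$.

Let $j<J$, and let $e_k$ be the error of the estimate $\Diff_{n_j}(x_k,a)$, with $e_0=0$. We show by induction on $k$ that
\begin{equation}\label{eq:inv}
\|e_k\|\le\theta^2\sigma,\qquad\dist(0,u_k+N(x_k))\le\sigma_k .
\end{equation}
This holds for $k=0$. Suppose that it holds for some $k<K$. Then $\sigma_k>\theta\sigma$, so the next inner call is valid and $\|e_k\|\le\theta\sigma_k$. The map of that call is
\[
\mathcal T'(x)=\mathcal T(x)+(\tau_{j+1}-\tau_j)(x-x_k)+e_k .
\]
We have $\res_{\mathcal T'}(x_k)\le\sigma_k$ and $\res_{\mathcal T'}(x_{k+1})\le\theta\sigma_k$. By (\ref{eq:sm}), $\tau_{j+1}\|x_{k+1}-x_k\|\le(1+\theta)\sigma_k$. Hence
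\begin{equation}\label{eq:contract}
\res_{\mathcal T}(x_{k+1})\le\theta\sigma_k+(1-1/b)(1+\theta)\sigma_k+\|e_k\|\le(1-1/b+3\theta)\sigma_k .
\end{equation}
Applying (\ref{eq:sm}) to $\mathcal T$ gives $\|x_{k+1}-a\|\le2\sigma/\tau_j$, so $\|e_{k+1}\|\le\theta^2\sigma$ by (\ref{eq:acc}). Since $u_{k+1}+N(x_{k+1})=\mathcal T(x_{k+1})+e_{k+1}$,
\[
\dist(0,u_{k+1}+N(x_{k+1}))\le(1-1/b+4\theta)\sigma_k=\sigma_{k+1}.
\]
This proves (\ref{eq:inv}). By (\ref{eq:contract}), $\res_{\mathcal T}(x_K)\le\sigma_K\le\theta\sigma$, which completes the induction on $j$.

\paragraph{One epoch}
Suppose that the epoch starts with $\res(a)\le r$, as the first one does. Then the top call is valid, and its output satisfies
\[
\res(x)\le2\theta r+r/8+\tau_0R\le r/2 .
\]
So the next epoch starts in the same way.

In any call, $\|u_k-F(x_k)\|\le\|u-F(a)\|+\|e_k\|+\tau_j\|x_k-a\|\le\|u-F(a)\|+6r$. There are at most $J$ nested levels. With (\ref{eq:inv}), this shows that every point played in the epoch has $\res(x)\le(6J+3)r$. For all $x'\in\hat X$ we have $\ip{F(x)}{x-x'}\le R\,\res(x)$. The population flow is within $O(\gamma+\zeta)$ of the point being played, and every point of $X$ is within $O(\zeta)$ of $\hat X$. Thus $\Expl(\pi_t)=O((J+1)r)$ throughout the epoch.

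\paragraph{Number of rounds}
We have $K\le3b\log(8b)$. For $j<J$ we have $\tau_j<8b\Lambda$, so $n_j=O(b^2\ell/\tau_j)$. The length of the epoch is
\[
O\Big(n_0+\sum_{j<J}K^{j+1}n_j\Big)=O\Big(\frac{b^3\ell\,(J+1)\,(3\log 8b)^J}r\Big)\le\frac{e^{C\sqrt{\ell\log\ell}}}r .
\]
Summing over epochs, a round $t$ of this epoch satisfies $t\le r^{-1}e^{C\sqrt{\ell\log\ell}}$ with a larger $C$.

The values of $\varepsilon$ in consecutive epochs have bounded ratio, and each epoch lasts at least $1/\varepsilon$ rounds. So $1/\varepsilon\le Ct$. This gives $\ell\le\log t+C$, and shows that the hypothesis on $\zeta$ covers all epochs so far. Substituting the bound on $r$ into $\Expl(\pi_t)=O((J+1)r)$ proves the theorem.
\end{proof}

\section{Auxiliary lemmas for gradient estimation}\label{app:aux}

Fix a step and omit its index. Let $\mathcal K$ be the simplex of state-action distributions, and $V$ the space of vectors with zero sum. A \emph{profile} is a measurable map $\rho:\I\to\mathcal K$, and we identify $q\in\mathcal K$ with the constant profile. Put $Qu(\alpha)=Wu(\alpha)/d(\alpha)$. Then
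\[
F(\rho)(\alpha)=g_\alpha(Q\rho(\alpha)),
\]
where $g_\alpha(q)=F(q)(\alpha)$. The maps $g_\alpha:\mathcal K\to V$ are uniformly Lipschitz and depend only on the state marginal. Agent $\alpha$ is affine if $g_\alpha$ is. Let $\mathcal N$ be the set of agents who are not affine.

\begin{lem}[Rigidity]\label{lem:rigid}
There is a partition $\I=\I_+\cup\I_0\cup\I_-$ such that, up to null sets:
\begin{enumerate}
\item[(a)] $W_+=\one_{\I_+}W\one_{\I_+}$ is positive semidefinite;
\item[(b)] $W$ vanishes on $\I_-\times\I_-$ and on $\I_0\times(\I\setminus\I_0)$;
\item[(c)] $\mathcal N\subseteq\I_+$, and $W$ vanishes on $\mathcal N\times(\I\setminus\I_+)$.
\end{enumerate}
\end{lem}

\begin{proof}
With $q,q'$ independent and uniform on $\mathcal K$, define
\[
\chi(\alpha)=\frac{\EE\,(g_\alpha(q)-g_\alpha(q'))\cdot(q-q')}{d(\alpha)} .
\]
Let $\I_+,\I_0,\I_-$ be the sets on which $\chi$ is positive, zero and negative.

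\emph{Step 1: a positive semidefinite kernel.} Fix interior points $q,q'$ and a bounded function $u:\I\to\mathbb R$. Put $\xi=q-q'$ and $f_\alpha(s)=g_\alpha(q'+s\xi)\cdot\xi$. For small $\delta>0$ and $s\in[0,1]$, monotonicity for the profiles $q'+(s+\delta u)\xi$ and $q'+s\xi$ gives
\[
\int u(\alpha)\big[f_\alpha(s+\delta Qu(\alpha))-f_\alpha(s)\big]\,d\nu\ge0 .
\]
Integrate over $s\in[0,1]$, divide by $\delta$, and let $\delta\to0$. The result is $\int u\,Qu\,[f_\alpha(1)-f_\alpha(0)]\,d\nu\ge0$. Averaging over $q,q'$ gives $\ip u{\chi Wu}\ge0$. So the kernel
\[
\Sigma(\alpha,\beta)=(\chi(\alpha)+\chi(\beta))\,W(\alpha,\beta)
\]
is positive semidefinite.

\emph{Step 2: proof of (a) and (b).} If $u$ is supported on $\I_\pm$, then by Fubini's theorem,
\[
\pm\ip u{Wu}=\int_0^\infty\ip{e^{-s|\chi|}u}{\Sigma\,e^{-s|\chi|}u}\,ds\ge0 .
\]
This proves (a). Taking $u=\one_{\I_-}$ and using $W\ge0$ shows that $W$ vanishes on $\I_-\times\I_-$. Next, $\ip{\one_{\I_0}}{\Sigma\one_{\I_0}}=0$. As $\Sigma$ is positive semidefinite, $0=\Sigma\one_{\I_0}=\chi\,W\one_{\I_0}$. This proves (b).

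\emph{Step 3: agents with neighbors in $\I_0$ or $\I_-$ are affine.} Let $E$ be one of these two sets. Take an interior point $q$ and $\xi\in V$ with $q\pm\xi\in\mathcal K$, and put
\[
\rho_\pm=q\pm\one_E\,\xi,\qquad\Delta=\ip{F(\rho_+)-F(\rho_-)}{\rho_+-\rho_-}\ge0 .
\]
We claim that $\Delta=0$. If $E=\I_-$, the agents of $E$ have the same aggregates under both profiles by (b). If $E=\I_0$, then (b) gives $\Delta=\int_{\I_0}(g_\alpha(q+\xi)-g_\alpha(q-\xi))\cdot2\xi\,d\nu$. This is a continuous nonnegative function of the pair $(q+\xi,q-\xi)$, with mean $\int_{\I_0}\chi(\alpha)d(\alpha)\,d\nu=0$. So it vanishes in this case too.

Let $\bar F=\frac12(F(\rho_+)+F(\rho_-))$. Every profile $\rho$ satisfies
\[
\ip{F(\rho)-\bar F}{\rho-q}=\frac12\sum_\pm\ip{F(\rho)-F(\rho_\pm)}{\rho-\rho_\pm}-\frac\Delta4\ge0 .
\]
Take $\rho=q+\delta v$ for an arbitrary b
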